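# Limiting Prices of Prediction Markets with Forward-Looking Traders: An Equilibrium Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of a prediction market is commonly read as the pooled opinion of its traders. When traders hold heterogeneous beliefs and face an automated market maker, the convergence results behind this reading assume that traders are myopic. We study the game in which $J$ risk-averse traders are fully forward-looking and the market maker has liquidity $b$. We show that in every Nash equilibrium, for every discount factor, prices and positions converge almost surely and the limit is Pareto optimal. For traders with constant relative risk aversion (CRRA) who arrive in random order, the limiting price of every equilibrium has mean squared distance $O(1/b+b/J)$ from the competitive price, whatever the traders know about each other. A large population alone does not give this conclusion. Under the logarithmic market scoring rule with fixed $b$, the limiting prices that patient traders can sustain as $J\to\infty$ extend to a distance of order exactly $(1+b)^{-1/2}$ from the competitive price. We characterize this set of prices exactly when relative risk aversion is at most two. As $b\to0$, it comes to include the price of every strictly individually rational Pareto optimal allocation.

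**Keywords:** prediction markets, automated market makers, strategic traders, liquidity, competitive equilibrium

## 1 Introduction

A prediction market turns the opinions of many people into one number. Participants buy securities that pay according to the outcome of an event, and the prices are published as probabilities. Many such markets are run by an automated market maker, which quotes a price for every order (Hanson 2003; Chen and Pennock 2007). The published number is useful to the extent that we know how it relates to what the traders believe.

Sethi and Wortman Vaughan (2016) and Yu, Gao, Wu and Wang (2022) study this relation for risk-averse traders with heterogeneous beliefs who return to the market repeatedly. They establish convergence and propose approximate formulas for the limiting price. Their traders are myopic, in that each order is chosen as though it were the last. A trader who expects to return has other options. She can split her order, wait for a better price, or move the price to influence others. Yu et al. leave the analysis of such traders open. We take it up through two questions.

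1. Does the market still reach a consensus when all traders are forward-looking?
2. When is the limiting price determined by the traders' beliefs, wealth and risk attitudes, regardless of which equilibrium they play?

First, we prove that every Nash equilibrium converges almost surely to a Pareto optimal allocation (Theorem 1). The result allows any discount factor and any exogenous trading sequence in which everyone keeps returning. For exponential utility, it implies that the geometric mean formula of Yu et al. holds exactly in every equilibrium.

Second, we identify the limiting price for CRRA utility, where Pareto optimality alone does not determine it. With $J$ traders arriving at random and liquidity $b$, every equilibrium has a limiting price within mean squared distance $O(1/b+b/J)$ of the competitive price. The limiting positions are nearly competitive as well (Theorem 2). No equilibrium refinement or restriction on strategies is needed.

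Third, we determine what happens when liquidity does not grow with the population (Theorem 3). Under the logarithmic market scoring rule (LMSR), the equilibrium limiting prices remain spread over a distance of order $(1+b)^{-1/2}$, however large the population is. The term $1/b$ above is therefore sharp. When relative risk aversion is at most two, we describe the set of limiting prices exactly by a static system of inequalities.

These results bear on the choice of liquidity. Earlier analyses suggest that a small market maker distorts the limiting price less. With forward-looking traders and wealth effects, a small market maker leaves the price indeterminate. The price is pinned down when the market maker is large compared with one trader and small compared with all of them.

Section 2 introduces the trading game, and Section 3 gives the convergence result. Sections 4 and 5 study the limiting price under growing and fixed liquidity. Section 6 concludes. The proofs are in the Appendix.

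### 1.1 Related Research

One line of work treats heterogeneous beliefs with nonstrategic traders. The static competitive price goes back to Eisenberg and Gale (1959) and Eisenberg (1961). Wolfers and Zitzewitz (2006) and Storkey, Millin and Geras (2012) compute it for logarithmic and CRRA traders. Frongillo, Della Penna and Reid (2012) relate it to a market maker who meets a stream of new traders. For returning traders without wealth effects, Frongillo and Reid (2015) prove convergence, and Dudík et al. (2017) show that the market maker's bias vanishes as $b\to0$. Our model is that of Sethi and Wortman Vaughan (2016) and Yu et al. (2022) with myopia removed. Huang, Wang and Wang (2026) study alternating best responses with two agents and two assets. They also show that every interior feasible state is reachable in finitely many trades, and we use a local version of that idea.

A second line treats strategic traders with a common prior and private signals. Ostrovsky (2012) considers risk-neutral traders. Iyer, Johari and Moallemi (2014) consider risk-averse traders and obtain information aggregation and efficiency when portfolios converge. In our setting disagreement persists, so the price also depends on how the gains from trade are divided. That division is the subject of Theorems 2 and 3.

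Our methods draw on strategic models of exchange. Golosov, Lorenzoni and Tsyvinski (2014) use the submartingale property of continuation values to prove long-run efficiency in bilateral trading. Deriving a competitive outcome from the utility that each agent can guarantee follows Gale (1986), who works with a continuum of bargainers. Punishment by permanent inaction and gradual approach to a target appear in dynamic contribution games (Gale 2001; Matthews 2013). Liao and Zhu (2022) show that a market game with retrading can reach any efficient allocation that strictly dominates the endowment. To our knowledge, the finite-market bound for all equilibria, the exact set of limiting prices, and their dependence on liquidity are new.

**Notations.** We write $e$ for the all-one vector, $e_i$ for a unit vector and $|\cdot|$ for the Euclidean norm. The probability simplex in $\mathbb R^I$ is $\Theta$, and its relative interior is $\Theta^\circ$. Inequalities, quotients and logarithms of vectors are coordinatewise, so $y>0$ means that every coordinate is positive. The Kullback–Leibler divergence is $\mathrm{KL}$.

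## 2 Market Model and Trading Game

There are $I\ge2$ outcomes, and security $i$ pays one dollar in outcome $i$. The market maker uses the cost function $C_b(Q)=bC(Q/b)$, where $b>0$ is the *liquidity*. If securities $Q$ are outstanding, an order $z\in\mathbb R^I$ costs $C_b(Q+z)-C_b(Q)$. Initially $Q=0$.

**Assumption 1.** The function $C$ is convex and differentiable, with $C(0)=0$. Its gradient is Lipschitz and takes values in $\Theta^\circ$. There is a constant $L$ such that $\max_iQ_i-C(Q)\le L$ for all $Q$.

Thus $C(Q+te)=C(Q)+t$, the cost of an order lies between its smallest and largest coordinates, and the market maker loses at most $bL$. The main example is the LMSR, $C(Q)=\log\sum_i\theta_i\exp(Q_i)$, with opening price $\theta\in\Theta^\circ$.

There are $J\ge2$ traders. Trader $j$ has initial wealth $w_j>0$, belief $\pi_j\in\Theta^\circ$ and utility $u_j$, which together form her *type*. Her *position* $x_j\in\mathbb R^I$ lists her net wealth in each outcome and starts at $w_je$. Her expected utility and certainty equivalent are

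$$V_j(x_j)=\sum_i\pi_{ij}u_j(x_{ij}),\qquad H_j(x_j)=u_j^{-1}(V_j(x_j)).$$

**Assumption 2.** The market is of one of two kinds.

- In a *CRRA market*, $u_j(y)=(y^{\gamma_j}-1)/\gamma_j$ with $\gamma_j<1$, read as $\log y$ if $\gamma_j=0$. An order is admissible if it leaves the position positive. We extend $V_j$ and $H_j$ to nonnegative positions by continuity.
- In an *exponential market*, $u_j(y)=-\exp(-\alpha_jy)$ with $\alpha_j>0$, and all orders are admissible.

In either case the types lie in a fixed compact set $\mathcal T$ of such parameters.

Let $w^{\rm tot}=\sum_jw_j$ and $X=\sum_jx_j$. Since $X=Q+(w^{\rm tot}-C_b(Q))e$, trading maintains

$$C_b(X)=w^{\rm tot},\qquad\text{and hence}\qquad X\le(w^{\rm tot}+bL)e.\tag{1}$$

A *state* is a profile $x=(x_1,\dots,x_J)$ that satisfies (1), with positive positions in a CRRA market. Its price is $\nabla C_b(X)$. With one order, trader $j$ can reach any state that differs from the current one only in $x_j$.

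The game runs as follows. Nature draws the types and gives each trader a private signal. The signal includes her own type and any randomization she uses, and it may carry arbitrary information about other traders. In round $t=1,2,\dots$, trader $j_t$ arrives and submits an admissible order, possibly zero. The sequence $(j_t)$ is exogenous and almost surely contains each trader infinitely often. Past arrivals and orders are public. As in Yu et al., traders agree to disagree about the outcome, so $\pi_j$ is never revised.

After each round the event resolves with probability $1-\delta$, where $\delta\in(0,1)$. Let $x(t)$ and $p(t)$ be the state and price after round $t$ if the market is still open. Trader $j$ maximizes

$$\mathbb E\sum_{t\ge1}(1-\delta)\delta^{t-1}V_j(x_j(t)).$$

An *equilibrium* is any Bayes–Nash equilibrium of this game. Let $\mathcal F_j(t)$ be trader $j$'s information after round $t$. Her continuation value is

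$$U_j(t)=\mathbb E\Big[\sum_{s\ge t}(1-\delta)\delta^{s-t}V_j(x_j(s))\,\Big|\,\mathcal F_j(t)\Big].$$

A trader can always place one last order and leave. Her *exit value* $m_j(x)$ is the supremum of $H_j$ over the positions that she can reach from state $x$ with one admissible order.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) In every equilibrium, almost surely, $U_j(t)\ge V_j(x_j(t))$ for all $j$ and $t$, and*

$$U_j(t)\ge u_j\big(m_j(x(t-1))\big)\quad\text{whenever }j_t=j.\tag{2}$$

*(ii) Suppose types are deterministic and there are no other signals. Any plan that prescribes admissible orders as a function of the arrivals so far, and satisfies (2), is the path of an equilibrium.*

The myopic process of Yu et al. satisfies (2), because the mover attains her exit value and her utility never falls afterwards. With known types, equilibria therefore exist for every $\delta$, and the myopic process is one of their paths.

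## 3 Convergence of Market States in Equilibrium

The convergence proofs for myopic traders use the fact that utilities increase along the path. This can fail in equilibrium, since a trader may accept a loss now in return for a later gain. The conclusion nevertheless survives.

**Theorem 1.** *Under Assumptions 1 and 2, in every equilibrium, $x(t)$ and $p(t)$ converge almost surely to limits $x^*$ and $p^*\in\Theta^\circ$. Each $x_j^*$ maximizes $V_j(y)$ subject to $p^*\cdot y\le p^*\cdot x_j^*$, and $x^*$ is Pareto optimal among allocations with $C_b(X)\le w^{\rm tot}$. Moreover,*

$$\mathbb E[V_j(x_j^*)\mid\mathcal F_j(t)]\ge u_j\big(m_j(x(t-1))\big)\quad\text{whenever }j_t=j.\tag{3}$$

Inequality (3) does not involve the discount factor, which is why the bound in the next section holds for every degree of patience. In an exponential market, Theorem 1 already determines the price.

**Corollary 1.** *In an exponential market with the LMSR, every equilibrium has the limiting price*

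$$p_i^*\ \propto\ \Big(\theta_i^{\,b}\prod_j\pi_{ij}^{1/\alpha_j}\Big)^{1/(b+\sum_j1/\alpha_j)}.$$

This is the formula that Yu et al. obtain for myopic traders. Strategic behavior in such a market can redistribute cash, but it cannot change the forecast.

## 4 Limiting Price for CRRA Utility in a Liquid Market

From now on we consider CRRA markets. We assume *random arrivals*: the $j_t$ are independent and uniform on $\{1,\dots,J\}$, and are independent of types and signals.

We first define the competitive benchmark. Put $\sigma_j=1/(1-\gamma_j)$. At a fixed price $p\in\Theta^\circ$, the least cost of one unit of certainty equivalent is

$$c_j(p)=\min\{p\cdot y:H_j(y)\ge1\}=\Big(\sum_i\pi_{ij}^{\sigma_j}p_i^{1-\sigma_j}\Big)^{1/(1-\sigma_j)},$$

read as $\prod_i(p_i/\pi_{ij})^{\pi_{ij}}$ if $\sigma_j=1$. The minimizer is $\nabla c_j(p)$, whose coordinates are $(c_j(p)\pi_{ij}/p_i)^{\sigma_j}$. The *competitive price* $\hat p$ and the *competitive positions* $\hat x_j$ are defined by

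$$\hat x_j=w_j\frac{\nabla c_j(\hat p)}{c_j(\hat p)},\qquad\sum_j\mathbb E[\hat x_j]=\mathbb E[w^{\rm tot}]\,e.\tag{4}$$

The expectation is over types, so $\hat p$ is deterministic. It exists and is unique by Lemma 1 in the Appendix. For logarithmic traders it is the wealth-weighted mean belief, $\hat p=\sum_j\mathbb E[w_j\pi_j]/\mathbb E[w^{\rm tot}]$.

**Theorem 2.** *Consider a CRRA market under Assumptions 1 and 2, with random arrivals and types that are independent across traders. There is a constant $A$, depending only on $I$, $C$ and $\mathcal T$, such that for all $J$, $b$ and $\delta$, all signals, and every equilibrium,*

$$\mathbb E|p^*-\hat p|^2+\frac1J\sum_j\mathbb E\min\{1,|x_j^*-\hat x_j|^2\}\ \le\ A\Big(\frac1b+\frac bJ\Big).$$

The types need not be identically distributed and may be deterministic. If $b\to\infty$ and $b/J\to0$, all equilibria produce the same forecast in the limit, while the subsidy per trader vanishes.

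The argument rests on each trader's first visit. At that visit she can buy a multiple of her competitive position and leave, losing only $O(1/b)$ to her own price impact. The others cannot tailor the price to her, because they do not know who arrives next. A distorted price hurts some newcomers and helps others, and these effects cancel to first order. Collectively, the traders can therefore guarantee almost their competitive utilities. Since the market maker adds at most $bL$, only a nearly competitive allocation can honor all the guarantees.

Theorem 2 also identifies the weights in the Pareto problem that Yu et al. use to describe the limit. The competitive positions satisfy $\nu_j\nabla V_j(\hat x_j)=\hat p$ with

$$\nu_j=w_j^{1-\gamma_j}\,c_j(\hat p)^{\gamma_j}.$$

The first factor is their heuristic weight. The second equals one for logarithmic traders and is $1+O(|\pi_j-\hat p|^2)$ in general.

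## 5 Limiting Price for CRRA Utility under Fixed Liquidity

### 5.1 The Set of Sustainable Prices

We now fix $b$, use the LMSR, and let $J\to\infty$ with random arrivals. There are finitely many CRRA types, indexed by $k$, and their beliefs are not all equal. Types are deterministic and there are no other signals. The share of type $k$ tends to $\mu_k>0$. Put $\bar w=\sum_k\mu_kw_k$, and let $\hat p$ be the competitive price for these limiting shares.

**Definition 1.** A price $p$ is *sustainable* if one can choose a discount factor and an equilibrium for each $J$ so that the limiting prices $p^*$ converge to $p$ in probability as $J\to\infty$.

A trader of type $k$ who has not yet traded and faces the price $q$ has exit value

$$M_k(q)=\sup\Big\{H_k(y):y>0,\ \sum_iq_i\exp(y_i/b)\le\exp(w_k/b)\Big\}.$$

We use this formula for all $q\in\Theta$, allowing the value $+\infty$. Let $\mathcal P_b$ be the set of $p\in\Theta^\circ$ for which there are $q\in\Theta$ and numbers $v_k$ with

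$$\sum_k\mu_kv_k\nabla c_k(p)=\bar we,\qquad v_k\ge M_k(q)\ \text{ for all }k.\tag{5}$$

The equation says that $p$ supports a Pareto optimal allocation with certainty equivalents $v_k$. The inequalities say that there is one quote $q$ at which no type prefers to exit.

**Theorem 3.** *In the setting of this section, the following hold.*

*(i) If (5) holds with $q\in\Theta^\circ$ and with strict inequalities, then $p$ is sustainable.*

*(ii) If every type has relative risk aversion $1-\gamma_k\le2$, the set of sustainable prices is exactly $\mathcal P_b$.*

*(iii) For arbitrary risk aversion, $\hat p$ is sustainable, and there are constants $0<a<A$, independent of $b$, such that*

$$\frac a{\sqrt{1+b}}\ \le\ \max\{|p-\hat p|:p\text{ is sustainable}\}\ \le\ \frac A{\sqrt{1+b}}.$$

The square root has a simple origin. Price impact lowers exit values by an amount of order $1/b$, which leaves that much room in the incentive constraints. Moving the quote a distance $s$ from $\hat p$ redistributes wealth between types at order $s$, but uses up room only at order $s^2$. Distortions of order $b^{-1/2}$ can therefore be sustained.

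### 5.2 Price Variability

Yu et al. state a law of large numbers for myopic traders, under which the effect of the trading sequence disappears in a large population. With forward-looking traders and a fixed LMSR, this effect need not disappear, and it can be large.

**Corollary 2.** *(i) For every $b$, there are discount factors and equilibria whose limiting prices converge in distribution, as $J\to\infty$, to a law with two distinct atoms. The identity of the first trader determines which atom is approached.*

*(ii) If $\sum_k\mu_kv_k\nabla c_k(p)=\bar we$ and $v_k>w_k+b\log I$ for all $k$, then $p$ is sustainable. Hence the price of any strictly individually rational Pareto optimal allocation among the types is sustainable for all small $b$.*

**Example 1.** Consider a binary event and two equally large groups of logarithmic traders with unit wealth. They assign probabilities $0.9$ and $0.1$ to the event, so its competitive price is $0.5$. The price $0.7$ clears the market when the two groups have budgets $1.5$ and $0.5$. Their certainty equivalents then exceed $1.5$ and $1.106$, respectively. For $b\le0.15$, Corollary 2 and symmetry show that both $0.3$ and $0.7$ are sustainable.

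**Remark 1.** The equilibria constructed for Theorem 3 require $\delta$ close to one, depending on $J$. They deter deviations by a halt in trading, and we do not claim that they are subgame perfect. Theorems 1 and 2 cover all Nash equilibria and hence every refinement.

## 6 Conclusion

Forward-looking traders always bring a prediction market of this kind to a Pareto optimal consensus. With exponential utility, the consensus price is the same in every equilibrium. With CRRA utility, it approaches the competitive price when liquidity grows without bound but more slowly than the population. Under a fixed LMSR it remains indeterminate, however large the population is.

Several questions remain open. We have shown that the term $1/b$ in Theorem 2 is sharp, but not the term $b/J$. We do not know how much of $\mathcal P_b$ survives subgame perfection, nor the exact sustainable set when relative risk aversion exceeds two. It would also be useful to let traders revise their beliefs about the outcome as they observe the market.

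## Appendix A. Proofs of Main Results

### A.1 Proof of Proposition 1

(i) The utilities $V_j(x_j(t))$ are bounded above, by (1) in a CRRA market and by zero in an exponential market. Never trading yields a finite payoff, so these utilities and their discounted sum are integrable in equilibrium. If $U_j(t)<V_j(x_j(t))$ with positive probability, trader $j$ gains by ceasing to trade after round $t$ on that event.

Next fix $z\in\mathbb Q^I$. Consider the event that $j_t=j$, that $z$ is admissible at $x(t-1)$, and that the position produced by $z$ has utility greater than $U_j(t)$. Her equilibrium order is a function of what she knows on arrival, so she knows before ordering whether this event has occurred. If it has positive probability, she gains by submitting $z$ on it and never trading again. Taking the supremum over the countably many $z$ gives (2).

(ii) Let everyone follow the plan until someone departs from it, and submit zero orders thereafter. Suppose trader $j$ first departs in round $t$. The other positions are then frozen, so all her later positions are reachable from $x(t-1)$ with one order. Her continuation payoff is at most $u_j(m_j(x(t-1)))$. By (2), this is at most her continuation value under the plan. ∎

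### A.2 Proofs of Results in Section 3

**Proof of Theorem 1.** We proceed in three steps.

**(I) Utilities converge.** We have $U_j(t)=(1-\delta)V_j(x_j(t))+\delta\,\mathbb E[U_j(t+1)\mid\mathcal F_j(t)]$. By Proposition 1,

$$\mathbb E[U_j(t+1)\mid\mathcal F_j(t)]-U_j(t)=\frac{1-\delta}\delta\big(U_j(t)-V_j(x_j(t))\big)\ge0.$$

Thus $U_j(t)$ is a submartingale that is bounded above. It converges almost surely to a finite limit $U_j^*$, and Fatou's lemma gives $\mathbb E[U_j^*\mid\mathcal F_j(t)]\ge U_j(t)$. The expectations of the display have a finite sum over $t$, so $V_j(x_j(t))\to U_j^*$ almost surely. When $j_t=j$,

$$V_j(x_j(t))\le u_j(m_j(x(t-1)))\le U_j(t).$$

Hence the middle term also tends to $U_j^*$ along the arrivals of $j$.

Fix a sample path with these properties on which everyone arrives infinitely often. Positions are bounded below on this path, by positivity in a CRRA market and by convergence of utilities in an exponential market. By (1) they are bounded.

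**(II) Two facts about limit points.** Let $\bar x$ be a limit point of $x(t)$, and put $\bar p=\nabla C_b(\bar X)$. Then $V_j(\bar x_j)=U_j^*$. Call $j$ *satisfied* at $\bar x$ if $\bar x_j$ maximizes $V_j(y)$ subject to $\bar p\cdot y\le\bar p\cdot\bar x_j$. By strict concavity, such a maximizer is unique.

*(a) If $t_n\to\infty$, $x(t_n-1)\to\bar x$ and $j_{t_n}=j$ for all $n$, then $j$ is satisfied at $\bar x$.*

Otherwise there is a position $y$, nonnegative in the CRRA case, with $\bar p\cdot y<\bar p\cdot\bar x_j$ and $V_j(y)>U_j^*$. Fix $\eta\in(0,1)$ so small that $C_b(\bar X+\eta(y-\bar x_j))<C_b(\bar X)$. For large $n$, the order $\eta(y-x_j(t_n-1))$ has negative cost and is admissible. By concavity,

$$u_j(m_j(x(t_n-1)))\ge(1-\eta)V_j(x_j(t_n-1))+\eta V_j(y).$$

The right side has a limit greater than $U_j^*$, which contradicts Step (I).

*(b) Suppose $C_b(\tilde X)\le w^{\rm tot}$, and every $j$ with $\tilde x_j\ne\bar x_j$ is satisfied at $\bar x$ and has $V_j(\tilde x_j)\ge U_j^*$. Then $\tilde x=\bar x$.*

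Indeed, each such $j$ has $\bar p\cdot\tilde x_j>\bar p\cdot\bar x_j$, whereas convexity gives $\bar p\cdot(\tilde X-\bar X)\le C_b(\tilde X)-C_b(\bar X)\le0$.

**(III) The limit point is unique and Pareto optimal.** Let $x(t_n)\to\bar x$, and suppose some trader is not satisfied at $\bar x$. Let $s_n$ be the first round after $t_n$ in which any such trader arrives. Along a subsequence, this is always the same trader $j$, and $x(s_n-1)$ converges to some $\tilde x$. Only satisfied traders have moved in between, so (b) gives $\tilde x=\bar x$. Then (a) shows that $j$ is satisfied, a contradiction.

All traders are therefore satisfied at $\bar x$. By (b), $\bar x$ is Pareto optimal and is the only limit point. Finally, (3) follows from (2) and $\mathbb E[U_j^*\mid\mathcal F_j(t)]\ge U_j(t)$. ∎

**Proof of Corollary 1.** Under the LMSR, a state with price $r$ has aggregate position

$$X(r)=w^{\rm tot}e+b\log(r/\theta).\tag{6}$$

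By Theorem 1, $x_j^*$ equals $\alpha_j^{-1}\log(\pi_j/p^*)$ up to a multiple of $e$. Sum over $j$ and compare with (6). ∎

### A.3 Proof of Theorem 2

We need two lemmas. Fix $\rho>0$ smaller than every coordinate of every belief in $\mathcal T$, and of $\theta$ when the LMSR is used. The set $\Theta_\rho=\{p\in\Theta:p_i\ge\rho p_{i'}\text{ for all }i,i'\}$ is a compact convex subset of $\Theta^\circ$.

**Lemma 1.** *(i) For every type, $p\in\Theta^\circ$ and $y\ge0$, we have $c(p)H(y)\le p\cdot y$, with equality exactly when $y$ is a multiple of $\nabla c(p)$. In particular, $c(p)\le1$, with equality only at $p=\pi$.*

*(ii) Each of the functions*

$$\sum_j\mathbb E[w_j\log c_j],\qquad\sum_jv_jc_j\ \ (v>0),\qquad\sum_jv_jc_j-b\,\mathrm{KL}(\cdot\|\theta)\ \ (v\ge0)$$

*has exactly one critical point on $\Theta^\circ$. It is a nondegenerate global maximum and lies in $\Theta_\rho$.*

*(iii) There is $\kappa\in(0,1/2]$ such that, for all types, $p\in\Theta^\circ$ and $p'\in\Theta_\rho$,*

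$$c(p')\le(1-\kappa|p-p'|^2)\,p'\cdot\nabla c(p).$$

*Proof.* Part (i) follows from the homogeneity of $H$ and the uniqueness of the cost minimizer. For its last claim take $y=e$.

For (ii), we have $\nabla^2c=\sigma\big(\nabla c\,\nabla c^\top/c-\operatorname{diag}(\partial_ic/p_i)\big)$. By the Cauchy–Schwarz inequality, this matrix is negative semidefinite with kernel spanned by $p$. All three functions therefore have negative definite Hessians along the simplex.

Suppose $p\notin\Theta_\rho$, and let $i$ and $i'$ index its smallest and largest coordinates. Then $\pi_i/p_i>\pi_{i'}/p_{i'}$, so $\partial_ic>\partial_{i'}c$ for every type. Likewise $p_i/\theta_i<p_{i'}/\theta_{i'}$. Moving a little mass from $i'$ to $i$ thus increases each function. For small $\varepsilon$, the maximizer over $\{p\in\Theta:p\ge\varepsilon e\}$ consequently lies in $\Theta_\rho$ and is a critical point. Strict concavity gives the rest.

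For (iii), put $y=\nabla c(p)/(p'\cdot\nabla c(p))$ and $y'=\nabla c(p')/c(p')$. Both lie on the budget set $\{y\ge0:p'\cdot y=1\}$, which is uniformly bounded. On this set $V$ is uniformly strongly concave and is maximized at $y'$. Hence $V(y')-V(y)\ge\kappa_1|y-y'|^2$.

It follows that $1-H(y)/H(y')\ge\kappa_2|y-y'|^2$. This is immediate from boundedness if $H(y)\le H(y')/2$, and otherwise holds because $u$ is uniformly Lipschitz on $[H(y')/2,H(y')]$.

The price $p$ is the normalized gradient of $V$ at $y$. This map is uniformly Lipschitz near $y'$ and bounded everywhere, so $|y-y'|\ge\kappa_3|p-p'|$. Since $H(y)/H(y')=c(p')/(p'\cdot\nabla c(p))$, the claim follows. ∎

Equation (4) is the critical point condition for the first function in (ii). Thus $\hat p$ exists, is unique, and lies in $\Theta_\rho$.

Let $\tau_j$ be the first arrival time of trader $j$, and let $q_j=p(\tau_j-1)$ be the price she then faces. The next lemma shows that these prices cannot discriminate much between traders.

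**Lemma 2.** *Let $\zeta_j\in\mathbb R^I$ be a function of trader $j$'s type, with $|\zeta_j|\le B$ and $\sum_j\mathbb E\zeta_j=0$. Under any strategies, $|\mathbb E\sum_jq_j\cdot\zeta_j|\le2B\sqrt J$.*

*Proof.* Put $S_t=\sum_j\mathbf 1\{\tau_j\ge t\}\zeta_j$. Since $j_t$ is uniform and independent of the types and the past,

$$\mathbb E\sum_jq_j\cdot\zeta_j=\frac1J\sum_{t\ge1}\mathbb E[p(t-1)\cdot S_t].$$

The types are independent of each other and of the arrivals, so

$$\mathbb E|S_t|^2=\Big(1-\frac1J\Big)^{t-1}\sum_j\mathbb E|\zeta_j|^2+\Big(1-\frac2J\Big)^{t-1}\sum_{j\ne j'}\mathbb E\zeta_j\cdot\mathbb E\zeta_{j'}.$$

The last sum equals $-\sum_j|\mathbb E\zeta_j|^2\le0$. Hence $\mathbb E|S_t|\le B\sqrt J(1-1/J)^{(t-1)/2}$. Now use $|p(t-1)|\le1$ and $\sum_{t\ge1}(1-1/J)^{(t-1)/2}\le2J$. ∎

**Proof of Theorem 2.** All constants below depend only on $I$, $C$ and $\mathcal T$. Put $R=b+J/b$, so that $\sqrt J\le R$. The left side of the claimed bound is at most $3$, so we may assume that $b$ exceeds any fixed constant.

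**(I) What each trader can guarantee.** Define $\Delta_j$ by $q_j\cdot\hat x_j=w_j(1+\Delta_j)$. The coordinates of $\hat x_j$ are uniformly bounded above and away from zero. Hence $1+\Delta_j\in[1/B,B]$ for a constant $B$. Lemma 2 with $\zeta_j=\hat x_j-w_je$ gives

$$\mathbb E\sum_jw_j\Delta_j=O(\sqrt J).\tag{7}$$

For a constant $a$, let $\lambda_j=(1-a/b)/(1+\Delta_j)$, and assume $b\ge2a$. Let $\ell$ be the Lipschitz constant of $\nabla C$. At her first arrival, the order $\lambda_j\hat x_j$ costs trader $j$ at most

$$\lambda_j\,q_j\cdot\hat x_j+\frac\ell{2b}\lambda_j^2|\hat x_j|^2\le\Big(1-\frac ab\Big)w_j+\frac{\ell B^2|\hat x_j|^2}{2b}.$$

Choose $a$ so large that this is at most $w_j$. The order then leaves her with a position of at least $\lambda_j\hat x_j$. Her exit value is therefore at least $\lambda_jw_j/c_j(\hat p)$.

Put $\omega_j=c_j(\hat p)H_j(x_j^*)/w_j$. Rescaling the argument of a CRRA utility changes it by a positive affine map. Thus (3) and Jensen's inequality give

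$$\mathbb E[u_j(\omega_j)\mid\mathcal F_j(\tau_j)]\ge u_j(\lambda_j),\qquad\mathbb E[\omega_j\mid\mathcal F_j(\tau_j)]\ge\lambda_j.\tag{8}$$

Since $1/(1+\Delta)=1-\Delta+\Delta^2/(1+\Delta)$, we have $\lambda_j\ge1-\Delta_j+\Delta_j^2/B-aB/b$. With (7), this yields

$$\mathbb E\sum_jw_j\omega_j\ge\mathbb Ew^{\rm tot}+\frac1B\,\mathbb E\sum_jw_j\Delta_j^2-O(R).\tag{9}$$

**(II) The price.** By Theorem 1, $x_j^*=H_j(x_j^*)\nabla c_j(p^*)$. Lemma 1(iii) and (1) give

$$\sum_jw_j\omega_j\le(1-\kappa|p^*-\hat p|^2)\,\hat p\cdot X^*\le w^{\rm tot}+bL-\kappa w^{\rm tot}|p^*-\hat p|^2.\tag{10}$$

Wealth is bounded away from zero on $\mathcal T$. Comparing (9) and (10), we obtain

$$\mathbb E|p^*-\hat p|^2=O(R/J),\qquad\mathbb E\sum_j\Delta_j^2=O(R).\tag{11}$$

**(III) The positions.** We have $u_j(1)=0$, $u_j'(1)=1$ and $\lambda_j\in[1/(2B),B]$. Hence, for a constant $\kappa'>0$ and all $\omega\ge0$,

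$$u_j(\lambda_j)\ge-\Delta_j-O(\Delta_j^2+1/b),\qquad u_j(\omega)\le\omega-1-\kappa'\min\{1,(\omega-1)^2\}.$$

Insert these in the first inequality of (8), multiply by $w_j$, sum and take expectations. By (7), (10) and (11),

$$\mathbb E\sum_j\min\{1,(\omega_j-1)^2\}=O(R).$$

Finally, $x_j^*=\omega_jw_j\nabla c_j(p^*)/c_j(\hat p)$ is a uniformly Lipschitz function of $(\omega_j,p^*)$ near $(1,\hat p)$, where its value is $\hat x_j$. Thus $\min\{1,|x_j^*-\hat x_j|^2\}$ is at most a constant times $\min\{1,(\omega_j-1)^2\}+|p^*-\hat p|^2$. Averaging over $j$ completes the proof. ∎

### A.4 Construction of a Trading Path

This subsection concerns a fixed finite CRRA market with the LMSR. We construct a path to a given Pareto optimal state along which no trader wants to exit.

Let $x^*$ be a state with price $p^*$ such that $x_j^*=v_j\nabla c_j(p^*)$ with $v_j>0$. For $r\in\Theta^\circ$ define

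$$g_j(r)=\min\Big\{b\log\sum_ir_i\exp(y_i/b):y\ge0,\ H_j(y)\ge v_j\Big\},\qquad G=\sum_jg_j.\tag{12}$$

This is the cash that trader $j$ needs in order to reach $v_j$ with one order at price $r$. It is positive and jointly continuous in $(r,v_j)$. As a minimum of concave functions of $r$, it is concave in $r$.

**Lemma 3.** *Let $x^0$ be a state with price $q$. Suppose that $\max_ix^0_{ij}<g_j(q)$ for all $j$, and that $\min\{G(q),G(p^*)\}>w^{\rm tot}+bL$. Then there are states $x^0,x^1,\dots$ converging to $x^*$, each obtained from the previous one by one order, and a constant $D$ such that for all $j$ and $n$ we have $m_j(x^n)<v_j$ and*

$$\sum_{l\ge n}\big[u_j(v_j)-V_j(x_j^l)\big]\le D\big[u_j(v_j)-u_j(m_j(x^n))\big].\tag{13}$$

*Proof.* For a state $x$ with price $p$, define trader $j$'s cash shortfall by

$$F_j(x)=\min\Big\{b\log\sum_ip_i\exp((y_i-x_{ij})/b):y\ge0,\ H_j(y)\ge v_j\Big\}.$$

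It is continuous and has the sign of $v_j-m_j(x)$. At a fixed price it is nonincreasing in $x_j$, and adding $te$ to $x_j$ lowers it by $t$. In particular,

$$F_j(x)\ge g_j(p)-\max_ix_{ij}.\tag{14}$$

Let $\mathcal O$ be the set of states at which every $F_j$ is positive. It is open in the set of states and contains $x^0$.

**(I) A bound on exit values.** Let $|y|_0$ denote the distance from $y$ to the line $\mathbb Re$. For a state $x$, put $a_j=\sum_{j'\ne j}(x_{j'}-x_{j'}^*)$. Suppose trader $j$ moves from $x$ to the position $x_j^*+\zeta$, so that the aggregate becomes $X^*+a_j+\zeta$.

The set of states is bounded. On bounded sets, $V_j$ is strongly concave and $C_b$ is strongly convex with respect to $|\cdot|_0$. Write $\nabla V_j(x_j^*)=\beta_jp^*$ with $\beta_j>0$. Then, for some $\kappa>0$,

$$V_j(x_j^*+\zeta)\le u_j(v_j)+\beta_j\big(p^*\cdot\zeta-2\kappa|\zeta|_0^2\big),$$

$$0=C_b(X^*+a_j+\zeta)-C_b(X^*)\ge p^*\cdot(a_j+\zeta)+2\kappa|a_j+\zeta|_0^2.$$

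Combining these with $|a_j|_0^2\le2|\zeta|_0^2+2|a_j+\zeta|_0^2$ gives

$$u_j(v_j)-u_j(m_j(x))\ge\beta_j\big(p^*\cdot a_j+\kappa|a_j|_0^2\big).\tag{15}$$

Let $\mathcal H$ be the linear space of profiles $h$ with $\sum_jh_j=0$ and $p^*\cdot h_j=0$ for all $j$. At a state $x^*+h$ with $h\in\mathcal H$ we have $a_j=-h_j$. By (15), $F_j\ge0$ there, strictly if $h_j\ne0$.

**(II) A continuous path.** We connect $x^0$ within $\mathcal O$ to a state $x^*+h$, where $h\in\mathcal H$ and every $h_j$ is nonzero.

For $r$ on the segment from $q$ to $p^*$, define $\xi_j(r)=g_j(r)X(r)/G(r)$, with $X(r)$ as in (6). Concavity of the logarithm gives $X(r)>0$. Concavity of $G$ and (1) give $X(r)<G(r)e$. Thus $\xi(r)$ is a state with price $r$ and $\max_i\xi_{ij}(r)<g_j(r)$.

Also put $\tilde x_j=\frac{p^*\cdot x_j^*}{p^*\cdot X^*}X^*$, so that $\tilde x-x^*\in\mathcal H$. We have $\tilde x\ne x^*$. Otherwise $G(p^*)\le\sum_j\max_ix^*_{ij}=\max_iX_i^*$, contrary to the hypothesis and (1).

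Now follow four legs.

1. Move linearly from $x^0$ to $\xi(q)$. This stays in $\mathcal O$ by (14).
2. Follow $\xi(r)$ to $\xi(p^*)$. This also stays in $\mathcal O$ by (14).
3. Move linearly to $\tilde x$. The price is constant and each position is a multiple of $X^*$. By monotonicity, each $F_j$ is at least the smaller of its two endpoint values.
4. Move linearly to a nearby state $x^*+h$ with $h\in\mathcal H$ and all $h_j\ne0$, along a segment that avoids $x^*$. Such $h$ are dense in $\mathcal H$ because $I,J\ge2$.

Along the whole path, every $F_j$ is nonnegative and their average $\bar F$ is positive. Both endpoints are in $\mathcal O$. Replace each $x_j$ on the path by $x_j+\varepsilon(F_j-\bar F)e$. For small $\varepsilon>0$ this preserves positivity and the price, and it changes $F_j$ to $(1-\varepsilon)F_j+\varepsilon\bar F>0$. Letting $\varepsilon$ decrease to zero at the two endpoints completes a path in $\mathcal O$.

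**(III) From a continuous path to finitely many orders.** Call two states in $\mathcal O$ equivalent if finitely many orders lead from one to the other through states in $\mathcal O$. Orders are reversible, so this is an equivalence relation. We show that its classes are open.

Let $x'$ be a state close to $x\in\mathcal O$. Starting at $x$, let each trader $j$ in turn submit $x_j'-x_j$. The resulting positions are $x_j'+t_je$, where the $t_j$ are small and, by (1), sum to zero. It remains to make at most $J-1$ small cash transfers.

To transfer cash from $j'$ to $j$, let $j,j',j,j'$ submit $\eta e_1,\eta e_1,-\eta e_1,-\eta e_1$ in this order. The only net effect is a transfer of

$$C_b(X+2\eta e_1)-2C_b(X+\eta e_1)+C_b(X).$$

This amount is continuous in $\eta$ and vanishes at zero. For small $\eta$ it is at least a positive constant times $\eta^2$, locally uniformly in $X$. All sufficiently small transfers can therefore be made with small orders, and every intermediate state remains close to $x$.

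The classes are thus open. Consequently, any two states joined by a continuous path in $\mathcal O$ are equivalent.

**(IV) The approach to $x^*$.** Fix a small $\varepsilon>0$ and put $r_n=(1-\varepsilon)^n$. Start at price $p^*$. In block $n=0,1,\dots$, let each trader $j$ in turn submit $-\varepsilon r_nh_j$.

The orders in a block sum to zero. The price is therefore $p^*$ at the end of each block and $p^*+O(\varepsilon r_n)$ within block $n$. Here the implied constants do not depend on $\varepsilon$ or $n$. Since $p^*\cdot h_j=0$, trader $j$'s payment in block $n$ is $t_{jn}=O(\varepsilon^2r_n^2)$. Moreover, $\sum_jt_{jn}=0$ and $\sum_{l\ge n}|t_{jl}|=O(\varepsilon r_n^2)$.

These payments do not depend on individual positions. We may thus start the blocks from the state with positions

$$x_j^*+h_j+\Big(\sum_{n\ge0}t_{jn}\Big)e.$$

It tends to $x^*+h$ as $\varepsilon\to0$. For small $\varepsilon$ it is equivalent to $x^0$, by Steps (II) and (III). Every state in block $n$ then satisfies

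$$x_j-x_j^*=r_nh_j+O(\varepsilon r_n),\qquad p^*\cdot(x_j-x_j^*)=O(\varepsilon r_n^2).$$

For small $\varepsilon$, these positions stay in a compact set of positive vectors and converge to $x_j^*$.

Since $|h_j|_0>0$, inequality (15) shows that, for small $\varepsilon$, $u_j(v_j)-u_j(m_j(x))$ is at least a positive constant times $r_n^2$ in block $n$. Taylor's formula gives $u_j(v_j)-V_j(x_j)=O(r_n^2)$, and the sum of these terms from block $n$ onward is $O(r_n^2/\varepsilon)$. This proves (13) for the states in the blocks. The finitely many earlier states lie in $\mathcal O$, so enlarging $D$ covers them as well. ∎

### A.5 Proofs of Results in Section 5

**Proof of Theorem 3(i).** Let $p$, $q$ and $(v_k)$ be as in the statement. Write $g_k(r;v)$ for the function (12) with type $k$ and target $v$. Since $v_k>M_k(q)$, we have $g_k(q;v_k)>w_k$.

Jensen's inequality and Lemma 1(i) give $g_k(r;v)\ge vc_k(r)$. Equality requires a minimizer that is both riskless and proportional to $\nabla c_k(r)$, and hence requires $r=\pi_k$. The beliefs are not all equal, so

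$$\sum_k\mu_kg_k(q;v_k)>\bar w,\qquad\sum_k\mu_kg_k(p;v_k)>\sum_k\mu_kv_kc_k(p)=\bar w.\tag{16}$$

*The opening phase.* Fix an integer $N$, independent of $J$, so large that $z=(b/N)\log(q/\theta)$ satisfies $\max_iz_i-\min_iz_i<\min_kw_k$. Call the first $N$ distinct traders to arrive the *openers*. Each submits $z$ on her first arrival and zero on any other arrival during this phase.

An opener of type $k$ keeps all coordinates of her position in $(0,2w_k)$. The price moves from $\theta$ to $q$ through a finite set that does not depend on $J$. Choose $\bar v$ so large that $g_k(r;\bar v)>2w_k$ for every $k$ and every price $r$ in this set.

*The target.* Given the set of openers and $\lambda\in[1/2,2]$, assign the target $v_j'=\bar v$ to each opener and $v_j'=\lambda v_k$ to every other trader of type $k$. Put

$$\Psi(\lambda)=\max_{r\in\Theta^\circ}\Big\{\sum_jv_j'c_j(r)-b\,\mathrm{KL}(r\|\theta)\Big\}.$$

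After division by $J$, the maximand converges to $\lambda\sum_k\mu_kv_kc_k(r)$, uniformly in $r$, $\lambda$ and the set of openers. By (5) and Lemma 1(ii), this limit has the unique maximizer $p$ and the maximum $\lambda\bar w$.

For large $J$, continuity therefore gives $\lambda=1+o(1)$ with $\Psi(\lambda)=w^{\rm tot}$. The corresponding maximizer is $p^*=p+o(1)$. Both errors are uniform in the set of openers.

The first-order condition says that $\sum_jv_j'\nabla c_j(p^*)-b\log(p^*/\theta)$ is a multiple of $e$. Taking the inner product with $p^*$ shows that the multiple is $\Psi(\lambda)=w^{\rm tot}$. By (6), the positions $x_j^*=v_j'\nabla c_j(p^*)$ form a state with price $p^*$.

*The plan.* For large $J$, the state at the end of the opening phase satisfies the hypotheses of Lemma 3 for the targets $v_j'$. This follows from the choice of $\bar v$, the inequalities $g_k(q;v_k)>w_k$, (16) and continuity. Follow the sequence given by that lemma. At each step, wait for the trader who is to make the next order, while all others submit zero. Almost surely, the price converges to $p^*$.

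*Incentives.* Each wait has mean $J$. If $x(t-1)=x^n$ after the opening phase, then whoever arrives in round $t$,

$$u_j(v_j')-U_j(t)\le(1-\delta)J\sum_{l\ge n}\big[u_j(v_j')-V_j(x_j^l)\big].$$

By (13), condition (2) holds once $(1-\delta)JD\le1$. There are finitely many sets of openers, so one threshold for $\delta$ serves them all.

During the opening phase the mover is always an opener, and finitely many states can occur. By (14) and the choice of $\bar v$, her exit value at each of them is strictly below $\bar v$. The remaining duration of the phase has bounded expectation, and the sums in (13) are finite. Hence $U_j(t)=u_j(\bar v)-O(1-\delta)$, uniformly over opening histories for fixed $J$. Thus (2) holds here as well for all $\delta$ close to one. Proposition 1(ii) completes the proof. ∎

For the remaining parts it is convenient to restate part (i). For a positive vector $v=(v_k)$, define

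$$\phi(v)=\frac1{\bar w}\max_{r\in\Theta^\circ}\sum_k\mu_kv_kc_k(r),$$

and let $P(v)$ be the maximizer. By Lemma 1(ii) and the implicit function theorem, $\phi$ and $P$ are smooth, and $\partial_k\phi=\mu_kc_k(P(v))/\bar w>0$. The function $\phi$ is convex and homogeneous of degree one, while $P$ is homogeneous of degree zero. The equation in (5) is equivalent to $p=P(v)$ and $\phi(v)=1$. Applying part (i) to $v/\phi(v)$ gives:

$$\text{if }q\in\Theta^\circ,\ v\ge M(q)\text{ and }\phi(v)<1,\text{ then }P(v)\text{ is sustainable}.\tag{17}$$

Jensen's inequality also gives $M_k(q)\le w_k/c_k(q)$ for $q\in\Theta^\circ$, strictly unless $q=\pi_k$. The vector $\hat v_k=w_k/c_k(\hat p)$ has $P(\hat v)=\hat p$ and $\phi(\hat v)=1$. Therefore

$$\phi(M(\hat p))<1.\tag{18}$$

Finally, a diagonal argument shows that the set of sustainable prices is closed.

**Proof of Theorem 3(ii).** We first show that each $M_k$ is convex and lower semicontinuous on $\Theta$. A change of units reduces this to the classical link between relative risk aversion at most two and convexity of indirect utility (cf. Hanoch 1977).

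Drop the index $k$, and put $f(\zeta)=u(b\log(1+\zeta))$ with $f(\infty)=\sup u$. The substitution $\zeta_i=\exp(y_i/b)-1$ makes the constraint defining $M$ linear. Hence

$$u(M(q))=\sup\Big\{\sum_i\pi_if(\beta_i/q_i):\beta>0,\ \sum_i\beta_i=\exp(w/b)-1\Big\}.$$

With $s=\log(1+\zeta)$,

$$-\frac{\zeta f''(\zeta)}{f'(\zeta)}=(1-\exp(-s))\Big(1+\frac{1-\gamma}s\Big)\le(1-\exp(-s))\Big(1+\frac2s\Big)\le2,$$

where the last inequality is equivalent to $\tanh(s/2)\le s/2$. It follows that $t\mapsto f(\beta_i/t)$ is convex. This function is also continuous on $[0,1]$ with extended values. Thus $u\circ M$ is convex and lower semicontinuous. So is $M$, because $u^{-1}$ is continuous, convex and increasing.

*Every price in $\mathcal P_b$ is sustainable.* Let $(p,q,v)$ satisfy (5). For $\varepsilon\in(0,1)$, put

$$q^\varepsilon=(1-\varepsilon)q+\varepsilon\hat p,\qquad v^\varepsilon=(1-\varepsilon)v+\varepsilon M(\hat p).$$

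Convexity of $M_k$ gives $v^\varepsilon\ge M(q^\varepsilon)$. Convexity of $\phi$ and (18) give $\phi(v^\varepsilon)<1$. By (17), $P(v^\varepsilon)$ is sustainable, and it tends to $p$ as $\varepsilon\to0$.

*Every sustainable price is in $\mathcal P_b$.* Take equilibria with $p^*\to p$ in probability. Let $\mu_k^J$ be the share of type $k$, and let $v_k^J$ be the average of $H_j(x_j^*)$ over that type. Theorem 1 and (6) give

$$\sum_k\mu_k^Jv_k^J\nabla c_k(p^*)=\frac{w^{\rm tot}}Je+\frac bJ\log(p^*/\theta).\tag{19}$$

Thus $p^*$ is a critical point of the third function in Lemma 1(ii), and so $p^*\in\Theta_\rho$. The gradients $\nabla c_k$ are bounded away from zero in every coordinate on $\Theta_\rho$, so the $v_k^J$ are uniformly bounded. Pass to a subsequence along which $\mathbb Ev_k^J\to v_k$. Taking expectations in (19) yields the equation in (5).

Let $\bar q_k^J$ be the average of $\mathbb E[p(\tau_j-1)]$ over traders of type $k$. By (3), Jensen's inequality and convexity of $M_k$,

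$$\mathbb Ev_k^J\ge M_k(\bar q_k^J).$$

Apply Lemma 2 with $\zeta_j=e_i/\mu_k^J$ on type $k$, $\zeta_j=-e_i/\mu_{k'}^J$ on type $k'$, and $\zeta_j=0$ otherwise. It gives $|\bar q_k^J-\bar q_{k'}^J|=O(J^{-1/2})$. Along a further subsequence, all the $\bar q_k^J$ converge to one point $q\in\Theta$. Lower semicontinuity gives $v_k\ge M_k(q)$, so $p\in\mathcal P_b$. ∎

**Proof of Theorem 3(iii).** Apply (17) with $q=\hat p$ and $v=(1-\varepsilon)\hat v+\varepsilon M(\hat p)$, and let $\varepsilon\to0$. This shows that $\hat p$ is sustainable.

The competitive prices of the finite markets converge to $\hat p$, by Lemma 1(ii). Letting $J\to\infty$ in Theorem 2 shows that every sustainable price satisfies $|p-\hat p|^2=O(1/b)$. Since $\Theta$ is bounded, the upper bound follows.

For the lower bound, label the types so that $\pi_1\ne\hat p$. We claim that there is $a_1>0$ such that, for all $q$ near $\hat p$ and all $b\ge1$,

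$$M_1(q)\le w_1/c_1(q)-a_1/b.\tag{20}$$

Since $c_1(\hat p)<1$, there is $\eta>0$ with $w_1/c_1(q)\ge w_1+2\eta$ near $\hat p$. Any $y$ that is feasible in the definition of $M_1(q)$ has $q\cdot y\le w_1$, and so lies in a fixed bounded set. If $H_1(y)\le w_1+\eta$, then $H_1(y)$ obeys the bound in (20) with $a_1=\eta$.

Otherwise $\max_iy_i\ge q\cdot y+\eta$, so the variance of $y$ under $q$ is bounded away from zero. The second derivative of $t\mapsto\log\sum_iq_i\exp(ty_i)$ is the variance of $y$ under a tilted distribution, and is then bounded away from zero on $[0,1]$. Taylor's formula at $t=1/b$ gives, for some $a_2>0$,

$$w_1\ge b\log\sum_iq_i\exp(y_i/b)\ge q\cdot y+a_2/b\ge c_1(q)H_1(y)+a_2/b.$$

Since $c_1(q)\le1$, this proves (20) with $a_1=\min\{\eta,a_2\}$.

The competitive position $\hat x_1$ is not riskless. Choose $d$ with $e\cdot d=0$ and $\hat x_1\cdot d\ne0$. For small $s$ and large $b$, put

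$$q=\hat p+sd,\qquad v_k=\frac{w_k}{c_k(q)}-\frac{a_1}b\mathbf 1\{k=1\}.$$

Then $v\ge M(q)$, and

$$c_k(\hat p)v_k=w_k-s\,\hat x_k\cdot d-\frac{a_1c_1(\hat p)}b\mathbf 1\{k=1\}+O(s^2).$$

Market clearing gives $\sum_k\mu_k\hat x_k\cdot d=0$. Expanding $\phi$ at $\hat v$, we obtain

$$\phi(v)=1-\frac{a_1\mu_1c_1(\hat p)}{\bar w\,b}+O(s^2+b^{-2}).$$

Take $s=\eta'/\sqrt b$ with a small fixed $\eta'>0$. For all large $b$ we have $\phi(v)<1$, so $P(v)$ is sustainable by (17).

The function $r\mapsto\sum_k\mu_kv_k\nabla c_k(r)\cdot d$ is uniformly Lipschitz on $\Theta_\rho$ and vanishes at $P(v)$. At $\hat p$ it equals

$$-s\sum_k\mu_k\frac{(\hat x_k\cdot d)^2}{w_k}+O(s^2+1/b).$$

Hence $|P(v)-\hat p|$ is at least a positive constant times $b^{-1/2}$ for all $b\ge b_0$, for some $b_0$.

Finally, $b\log\sum_iq_i\exp(y_i/b)$ is nonincreasing in $b$, so $M_k(q)$ is nondecreasing in $b$. The pair $(q,v)$ found for $b_0$ therefore satisfies the hypotheses of (17) for every smaller $b$. This gives the lower bound for all $b>0$. ∎

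**Proof of Corollary 2.** The last proof provides two distinct prices that satisfy the hypothesis of Theorem 3(i), one away from $\hat p$ and one arbitrarily close to it. For large $J$, both plans satisfy (2) for all $\delta$ near one. Use the first plan if $j_1\le J/2$ and the second otherwise. Condition (2) is conditional on $j_1$, so it still holds. Proposition 1(ii) gives part (i).

For part (ii), take $q=e/I$. Every $y$ that is feasible in the definition of $M_k(q)$ has $y_i\le w_k+b\log I$. Hence $M_k(q)<v_k$, and Theorem 3(i) applies. ∎
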